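# A Sharp Threshold for Learning Sparse Random Causal Structure under Unknown Undersampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Undersampling eventually turns an aperiodic feedback system into a complete graph, or *superclique*. This paper determines when the causal structure is actually lost, for random strongly connected graphs of constant mean degree. The graph is a random ring on $n$ variables with about $cn$ further random edges, and with self-loops on a fixed positive fraction of the variables. The learner sees the exact measurement-timescale graph but not the undersampling rate. We prove an all-or-nothing threshold at rate $\big(1/\log(1+c)+1/c\big)\log n$ as $n\to\infty$. At any fixed relative margin below it, a cubic-time algorithm recovers the edges between distinct variables with $o(n)$ errors, with high probability. At any fixed relative margin above it, no method recovers a positive fraction of them. The threshold differs by constant factors both from the rate at which the measured graph is almost complete and from the rate at which it becomes a superclique. Learning survives near-completeness because rare unbranched chains of variables act as delay lines, through which the rest of the system is seen at a faster timescale.

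**Keywords:** Causal learning, time series, undersampling, random graphs, sharp thresholds

## 1. Feedback, Sparsity, and Undersampling

When a dynamical system is measured more slowly than it evolves, the apparent causal graph differs from the true one. Danks and Plis (2013) showed that an aperiodic strongly connected component (SCC) keeps its membership under undersampling, while its interior converges to a superclique. They left open how to learn that interior before convergence. Two questions are involved: for which rates is the information still present, and can it be extracted efficiently?

Later algorithms enumerate all causal graphs compatible with the measured one, for known or unknown rates (Plis et al., 2015a,b; Hyttinen et al., 2017; Abavisani et al., 2023). They do not guarantee that the resulting list is informative, and large SCCs remain their bottleneck. The consistency problem is NP-complete at every fixed rate $u\ge2$ (Hyttinen et al., 2017). Abavisani et al. (2023) report 24-hour timeouts on all of their 32-node SCCs of mean degree 1.4 at rate 4. Other approaches obtain identifiability from distributional assumptions (Gong et al., 2015; Liu et al., 2023), whereas we use only the graph.

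Efficient algorithms are known for some related root-finding problems. Examples are $u$-th roots of undirected graphs when the root has girth at least $2u+3$ (Adamaszek and Adamaszek, 2010), and sparse random bipartite graphs observed through their pairs at distance two (Arora et al., 2014). Both use locally tree-like structure that is still visible in the input. At the rates of most interest here, almost every possible edge is present in the input.

We answer both questions asymptotically for sparse random SCCs with a positive fraction of self-loops. Section 2 defines the model. Section 3 shows how quickly the measured graph fills in, and that it becomes uninformative well before it is a superclique. Section 4 gives an algorithm that recovers almost all edges between distinct variables up to that same point, without knowing the rate.

Two ideas come from earlier work. Long, slowly branching neighborhoods are known to govern the diameter of sparse random graphs (Fernholz and Ramachandran, 2007; Riordan and Wormald, 2010; Cai and Perarnau, 2023), and Theorem 1 adapts that analysis. Ruling out edges by their distances from landmark nodes is a technique from graph reconstruction with a distance oracle (Mathieu and Zhou, 2023; Bastide, 2024). We have no such oracle. The new step is to show that the undersampled graph contains its own landmarks, that they can be recognized, and that they last as long as recovery is possible at all.

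## 2. Representing Sparse Causal Structures

We use the compressed graphs of Danks and Plis (2013). The causal-timescale graph $\mathcal G^1$ has one node per variable, and $x\to y$ means that $x$ directly influences $y$ one timestep later. The graph $\mathcal G^u$ at undersampling rate $u$ has two kinds of edges:

- $x\to y$ iff $\mathcal G^1$ has a directed walk of length exactly $u$ from $x$ to $y$;
- $x\leftrightarrow y$ iff some node has directed walks of the same length $j<u$ to both $x$ and $y$.

It is a *superclique* if all possible edges of both kinds are present.

Fix constants $c>0$ and $\sigma\in(0,1]$. Throughout, $\mathcal G^1$ is the union of three independent random graphs on $n$ nodes:

1. the *ring*, a uniformly random directed cycle through all nodes;
2. the *chords*, which join each ordered pair of distinct nodes independently with probability $c/n$;
3. the *self-loops*, present at each node independently with probability $\sigma$.

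A ring plus random edges is a standard way of generating SCCs in this literature (Plis et al., 2015a). We add autocorrelation for a fraction $\sigma$ of the variables, which may be arbitrarily small. The learner is not told the ring or the self-loops.

Logarithms are natural, and "whp" means with probability tending to one as $n\to\infty$. The rate $u$ may depend on $n$. Put

$$L=\log n,\qquad d=1+c,\qquad T=\frac{L}{\log d},\qquad D=\frac{L}{c}.$$

A typical node needs about $T$ steps to influence most of the system. The longest stretches of the ring that emit no chord have length about $D$. Note that $D<T$.

## 3. "Forward" Inference

We first bound how much of $\mathcal G^u$ is still missing at each rate. All proofs are in the Appendix.

**Theorem 1** *Whp, for all $u\ge1$, at most $n^{2+o(1)}e^{-c(u-T)}$ edges of the superclique are missing from $\mathcal G^u$. Moreover, for fixed $\varepsilon\in(0,1)$, whp $\mathcal G^u$ is a superclique for all $u\ge(1+\varepsilon)(T+2D)$ and for no $u\le(1-\varepsilon)(T+2D)$.*

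Thus all but a vanishing fraction of the possible edges are present shortly after rate $T$, although convergence takes until $T+2D$. Halfway between these rates, the missing edges become too few to describe the causal graph.

**Theorem 2** *Fix $\varepsilon\in(0,1)$ and let $u\ge(1+\varepsilon)(T+D)$. Suppose a procedure is given $\mathcal G^u,u,c,\sigma$ and returns at most $nL$ directed edges between distinct nodes. Then whp at most $n^{1-\varepsilon/2}$ of them belong to $\mathcal G^1$.*

The procedure may be randomized and may use unlimited computation. For comparison, $\mathcal G^1$ whp has $(d+o(1))n$ edges between distinct nodes.

## 4. Causal Search

We now show that the limit in Theorem 2 is attained efficiently. Write $H$ for the directed part of $\mathcal G^u$, and call $H_x=\{y:x\to y\text{ in }H\}$ the *row* of $x$.

Suppose that $x$ has a self-loop and begins an unbranched chain of length $k$. Its influence spends $k$ steps in the chain and spreads for only $u-k$ steps. Its row can therefore be small even when a typical row contains almost every node. Suppose that the next node $x'$ of the chain also has a self-loop. Then $H_x\cup H_{x'}$ is obtained from $H_x$ by exactly one step of $\mathcal G^1$. Such a pair shows the dynamics at the causal timescale, whatever the value of $u$.

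Algorithm 1 looks for these pairs using the condition $H_x\setminus H_{x'}=\{x\}$. It then asks whether influence that has reached $a$ reaches $b$ within one more step, and whether that step is sometimes needed. Rows alone can confuse the children of sibling nodes, so the test is repeated with all arrows reversed.

---

**Algorithm 1:** Recovering within-SCC structure

**Input:** the directed part $H$ of $\mathcal G^u$, and a margin $\varepsilon$

Set $\delta\leftarrow\varepsilon/3$ and $N\leftarrow n^{1-\delta}$.

**begin** slow down sparse inputs
- While $H$ has at most $n^{4/3}$ edges, replace it by its Boolean square (at most $L$ times).

**begin** find landmarks
- Call $x$ a *landmark* if some $x'\in H_x\setminus\{x\}$ satisfies $H_x\setminus H_{x'}=\{x\}$ and $|H_x|,|H_{x'}|\le N$. Fix one such $x'$ for each landmark.
- Set $\mu\leftarrow\frac1n\sum_{x:|H_x|\le N}|H_x|$ and $\theta\leftarrow\mu n^{-\delta/4}$.

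**begin** test each ordered pair $a\ne b$
- $s_0(a,b)\leftarrow$ the number of landmarks $x$ with $a\in H_x$ and $b\notin H_x$.
- $s_1(a,b)\leftarrow$ the number of landmarks $x$ with $a\in H_x$ and $b\notin H_x\cup H_{x'}$.
- The pair $(a,b)$ *passes* if $s_1(a,b)<\theta\le s_0(a,b)$.

**begin** combine both directions
- Repeat the previous two stages on the reversal of $H$.
- Keep $a\to b$ if $(a,b)$ passes in $H$ and $(b,a)$ passes in its reversal.
- Discard all edges out of any node with more than $L$ kept out-edges, and return the rest.

---

**Theorem 3** *Fix $\varepsilon\in(0,1/5]$ and let $1\le u\le(1-\varepsilon)(T+D)$. Algorithm 1 runs in $O(n^3)$ time. Whp its output differs in only $o(n)$ edges from $\mathcal G^1$ with the self-loops removed.*

The algorithm does not use $u$, $c$, $\sigma$, or the bidirected edges. Theorems 2 and 3 together locate the threshold at $T+D$. At mean degree $d=1.4$, for example, the measured graph is almost complete after rate about $2.97\log n$. It remains learnable until about $5.47\log n$, and becomes a superclique at about $7.97\log n$.

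## 5. Conclusion

For sparse random SCCs with a positive fraction of self-loops, within-SCC learning has a sharp limit, and a polynomial-time algorithm reaches it. To first order, neither knowledge of the rate nor unlimited computation moves that limit. The overall density of the measured graph is a poor guide to learnability, since a vanishing fraction of its rows and columns can determine almost all of the structure.

These results are asymptotic and assume an error-free measured graph. The algorithm does not recover the self-loops or the rate, and it can make $o(n)$ errors. Exact recovery, noisy inputs, and the case $\sigma=0$ are not settled here.

## Supplementary Information: Appendix A. Proofs of theorems

Constants may depend on $c,\sigma,\varepsilon$, and $n$ is large. "With overwhelming probability" (wop) means with failure probability $n^{-\omega(1)}$, so polynomially many such events hold simultaneously.

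Parents, children, and the directed distance $\operatorname{dist}$ refer to $\mathcal G^1$ without its self-loops. Put

$$B_j(x)=\{y:\operatorname{dist}(x,y)\le j\},\qquad B_j^-(x)=\{y:\operatorname{dist}(y,x)\le j\}.$$

The $j$-th *layer* of $x$ is $B_j(x)\setminus B_{j-1}(x)$. Let $\tau(x)$ be the index of the first layer with at least $L^6$ nodes. Backward layers and $\tau^-(x)$ are defined from $B^-_j$. The model is invariant under reversing all edges, so every statement below has a reversed version.

Two deterministic facts will be used. If $x$ has a self-loop, then $H_x=B_u(x)$. Also, taking ring successors is injective, so the number of endpoints of length-$j$ walks from $x$ is nondecreasing in $j$. In particular,

$$|B_u(x)|\le(u+1)|H_x|.\tag{1}$$

We expose the graph gradually. A node with unexposed out-edges emits no chord with probability

$$\pi=(1-c/n)^{n-1}=e^{-c}+O(1/n).$$

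We may expose the number of its chords first and then their heads one at a time. While $o(n)$ edges have been exposed, a new ring successor, ring predecessor, or chord head equals any specified node with conditional probability at most $2/n$. Finally, any $\ell<n$ specified non-loop edges are all present with probability at most

$$\left(\frac cn+\frac1{n-\ell}\right)^{\ell}.\tag{2}$$

**Lemma 4**

*(a) Suppose that only out-edges of nodes in a set $W$ have been exposed, where $|W|\le n/L^3$. Let $X\subseteq W$ consist of $s\ge L^6$ nodes with unexposed out-edges. Then wop $X$ has at least $(1-L^{-2})ds$ children outside $W$.*

*(b) Wop all in- and out-degrees are less than $L$, and $|B_j(x)|\le L^7d^j$ for all $x,j$.*

*(c) Wop, for all $x$ and $\tau(x)\le j\le3T$, either $|B_j(x)|>n/L^3$ or layer $j$ of $x$ has at least $L^6d^{j-\tau(x)}/2$ nodes.*

**Proof** (a) Each ring successor lies in $W$ with conditional probability at most $2/L^3$. So wop all but $s/L^{5/2}$ of them lie outside $W$. At least $n(1-2/L^3)$ nodes are neither in $W$ nor among these successors. Each receives a chord from $X$ independently, with probability at least $(cs/n)(1-c/L^3)$. By the Chernoff bound, at least $(1-L^{-2})cs$ of them do, except with probability $e^{-\Omega(s/L^4)}$.

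(b) The degree bound is a binomial tail bound. For $s\ge L^6$, a set of at most $s$ unexposed nodes wop has at most $(1+L^{-2})ds$ out-edges. By induction, layer $j\le T$ has at most $2L^6d^j$ nodes. Summing gives the claim, which is trivial for $j>T$.

(c) Apply (a) to successive layers, and use $(1-L^{-2})^{3T}\ge1/2$. ■

**Lemma 5** *For $0\le h\le2D$, $\Pr(\tau(x)\ge h)\le\exp(-ch+O(L^{3/4}))$. Consequently, whp,*

$$|\{x:\tau(x)\ge h\}|\le n\exp(-ch+L^{4/5})\quad\text{for all real }h.\tag{3}$$

**Proof** Explore from $x$ layer by layer, stopping at layer $\tau(x)$ or after $3D$ layers. The ring ensures that these layers are nonempty. Wop only $L^{O(1)}$ edges are exposed. Hence, except with probability $n^{-3+o(1)}$, at most two of them lead to previously seen nodes. Every node has a ring successor, so each layer then has at least $E-1$ nodes, where $E$ counts the chord-emitting nodes in earlier layers.

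The probability that fewer than $\sqrt L+1$ of the first $h$ explored nodes emit a chord is at most

$$(h+1)^{\sqrt L+1}\pi^{h-\sqrt L-1}=\exp(-ch+O(\sqrt L\log L)).$$

Otherwise, all layers from the $h$-th until stopping have at least $\sqrt L$ nodes.

Now suppose that all layers from some point on have at least $s\ge\sqrt L$ nodes. Unless we stop, the next $\lceil L^{3/4}\rceil$ layers contain at least $sL^{3/4}\ge L^{5/4}$ nodes. Wop at least $s\sqrt L+1$ of these emit a chord, so the lower bound improves from $s$ to $s\sqrt L$. Eleven such rounds reach $L^6$. Thus $\tau(x)\le h+11\lceil L^{3/4}\rceil$ outside the stated exceptional events. Shifting $h$, and using $e^{-ch}\ge n^{-2}$, gives the first claim.

Markov's inequality and a union bound give (3) for integers $0\le h\le2D$. At $h=\lfloor2D\rfloor$ its right side is less than one, so it holds for all $h$. ■

**Theorem 1** *Whp, for all $u\ge1$, at most $n^{2+o(1)}e^{-c(u-T)}$ edges of the superclique are missing from $\mathcal G^u$. Moreover, for fixed $\varepsilon\in(0,1)$, whp $\mathcal G^u$ is a superclique for all $u\ge(1+\varepsilon)(T+2D)$ and for no $u\le(1-\varepsilon)(T+2D)$.*

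**Proof** Explore forward from $x$ and backward from $y$, stopping each search at its first layer of size at least $L\sqrt n$. By Lemmas 4 and 5, these layers occur by steps $\tau(x)+\lceil T/2\rceil$ and $\tau^-(y)+\lceil T/2\rceil$. The chords from the forward layer to the backward layer are unexposed, as are all self-loops. Wop one such chord is present and has a self-loop at its tail. That loop can be repeated any number of times. Hence whp, for all $x,y$,

$$x\to y\text{ is in }\mathcal G^u\quad\text{whenever }u\ge\tau(x)+\tau^-(y)+T+3.\tag{4}$$

Sum over the at most $2D+1$ values of $\tau(x)$, using (3) and its reversal. This bounds the number of missing directed edges by $n^2\exp(-c(u-T)+O(L^{4/5}))$.

By (3), some node $w$ has $\tau(w)=O(L^{4/5})$. By (4), it has a walk of length $u-1$ to every $y$ with $\tau^-(y)\le u-T-\tau(w)-4$. Any two such nodes are joined by a bidirected edge. So the reversal of (3) gives the same bound for missing bidirected edges. For $u\ge(1+\varepsilon)(T+2D)$ the total is less than one.

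For the last claim, condition on the ring and label it by $\mathbb Z_n$. Put $h=\lfloor(1-\varepsilon/2)D\rfloor$. Let $X$ be the set of $x$ such that $x,\dots,x+h-1$ emit no chord. Let $Y$ be the set of $y$ such that $y-h+1,\dots,y$ receive none. Each size has mean $n\pi^h=\Theta(n^{\varepsilon/2})$ and variance at most $2h$ times its mean. So whp both sizes are $(1+o(1))n\pi^h$.

For any pair, $\Pr(x\in X,y\in Y)=(1+o(1))\pi^{2h}$, and conditioning on this event only deletes chords. By Lemma 4(b), the expected number of pairs in $X\times Y$ with $\operatorname{dist}(x+h,y-h)\le(1-\varepsilon/2)T$ is therefore at most $\pi^{2h}n^{2-\varepsilon/2+o(1)}$. At most $(4h+1)|X|$ pairs are within $2h$ steps of each other on the ring. Whp both counts are $o(|X||Y|)$. For any remaining pair, a path from $x$ to $y$ must traverse both disjoint stretches. Hence

$$\operatorname{dist}(x,y)>2h+(1-\varepsilon/2)T>(1-\varepsilon)(T+2D).\qquad■$$

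**Theorem 2** *Fix $\varepsilon\in(0,1)$ and let $u\ge(1+\varepsilon)(T+D)$. Suppose a procedure is given $\mathcal G^u,u,c,\sigma$ and returns at most $nL$ directed edges between distinct nodes. Then whp at most $n^{1-\varepsilon/2}$ of them belong to $\mathcal G^1$.*

**Proof** Condition on any randomness used by the procedure. By Theorem 1, whp $\mathcal G^u$ misses at most $n^{1-3\varepsilon/4}$ edges. There are at most $\exp(3Ln^{1-3\varepsilon/4})$ such inputs, and each determines one output. Let $m=\lceil n^{1-\varepsilon/2}\rceil$. By (2), a fixed output contains $m$ true edges with probability at most

$$\binom{\lfloor nL\rfloor}{m}\left(\frac{2d}{n}\right)^m\le\left(\frac{2edL}{m}\right)^m\le e^{-m}.$$

A union bound over these outputs completes the proof. ■

The next four lemmas prepare for Theorem 3. They assume $\delta=\varepsilon/3\le1/15$ and

$$T/4\le u\le(1-3\delta)(T+D).\tag{5}$$

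Recall that $N=n^{1-\delta}$. We split $u$ into a spreading time $t$ and a delay $k\ge1$, and fix a scale $Q$ and a local radius $r$:

$$t=\min\{u-1,\lfloor(1-\delta)T-\sqrt L\rfloor\},\qquad k=u-t,\qquad Q=d^te^{-ck},\qquad r=\left\lfloor\frac{\delta L}{100\log(2d)}\right\rfloor.$$

Either $k=1$, or $d^t=n^{1-\delta-o(1)}$ and $k\le(1-3\delta)D$. In both cases,

$$e^{-ck}\ge n^{-1+3\delta},\qquad Q\ge n^{\delta},\qquad L^8d^t\le N,\qquad 2r<t.\tag{6}$$

Also, wop every row of size at most $N$ has size at most $n^{o(1)}d^t$. This follows from Lemma 4(b) when $k=1$, and is immediate otherwise.

Call $x$ *slow* if $|B_u(x)|\le L^2N$. By (1), this holds whenever $|H_x|\le N$. Call $x$ *returning* if it is slow and has a parent in $B_u(x)$. Define

$$Z(x)=\{z:B_{u-1}(z)\subseteq B_u(x)\},$$

and note that $x\in Z(x)$. The first lemma shows that such containments are rare. It rests on the inequality $(1+c)e^{-c}<1$.

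**Lemma 6** *Whp every slow node $x$ has $|Z(x)|\le n^{\delta/10}$.*

**Proof** Fix $x$ and integer constants $m\ge20/\delta$ and $K\ge2m/\delta$. Draw $z_1,\dots,z_m$ independently and uniformly from the nodes. Let $\mathcal E$ be the event that $x$ is slow, the bounds of Lemma 4(b) hold, and all $z_i$ lie in $Z(x)$. We show that

$$\Pr(\mathcal E)\le L^{O(1)}n^{-m}.\tag{7}$$

Add auxiliary edges $x\to z_i$ and run a breadth-first search from $x$ for $u$ steps. After step $j$ it has seen

$$A_j=B_j(x)\cup\bigcup_iB_{j-1}(z_i).$$

On $\mathcal E$ we have $|A_j|\le\min\{L^2N,(m+1)L^7d^j\}$. Abandon the search as soon as this bound is violated.

During the search we follow certain paths, called *threads*. The $i$-th *primary* thread starts with $x\to z_i$ and then follows the ring, one edge per step. When the current node of a primary thread emits chords, a uniformly chosen one of them starts a *secondary* thread, which thereafter also follows the ring. Only the first $K$ secondary threads are started.

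At each step, first expose the chord counts of the current layer and all of its non-thread edges. Then expose the heads of the thread edges one at a time. A thread *breaks*, and is no longer followed, if its new head has already been seen. The conditional probability that a given thread breaks at step $j$ is at most

$$\frac2n\min\{L^2N,(m+1)L^7d^j\}.\tag{8}$$

We claim that the node $v$ of an unbroken thread at step $j$ is outside $B_j(x)$. For $j=1$ this follows from the order of exposure. For $j>1$, suppose otherwise. Since $v\notin A_{j-1}$, it has a parent $w\in B_{j-1}(x)$ in the preceding layer of the search. By induction, $w$ is not the current node of a thread. So $w\to v$ was exposed before the thread edges, and the thread would have broken.

A thread unbroken at step $u$ thus ends in $B_{u-1}(z_i)\setminus B_u(x)$ for some $i$. Hence on $\mathcal E$ every thread breaks. There are two cases.

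Suppose that $K$ secondary threads are started. Summing (8) over their break times, the probability that they all break is at most $(2uL^2N/n)^K\le n^{-m}$.

Suppose instead that fewer are started, and let $j_1,\dots,j_m$ be the break times of the primary threads. Before breaking, these threads visit $\sum_i(j_i-1)$ distinct nodes, each with unexposed out-edges on arrival. Fewer than $K$ of those nodes emit a chord, and their positions can be chosen in at most $(mu+1)^K$ ways. Each other node emits no chord with conditional probability $\pi$. By (8), this case has probability at most

$$(mu+1)^K\pi^{-K-m}\left(\frac{2(m+1)L^7}{n}\sum_{j\ge1}(d\pi)^j\right)^m.$$

Since $d\pi\to(1+c)e^{-c}<1$, this proves (7).

By (7), the $m$-th moment of $|Z(x)|$ is at most $L^{O(1)}$ on the event that $x$ is slow and Lemma 4(b) holds. Markov's inequality gives failure probability at most $n^{-2+o(1)}$ for each $x$, and a union bound finishes the proof. ■

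Call a node $x$ with $|H_x|\le N$ *faulty* if one of the following holds:

1. $x$ is returning;
2. its ring successor lies in $Z(y)$ for some returning $y$;
3. it has at least two children, all in $Z(y)$ for some slow $y$ with $x\notin B_u(y)$.

**Lemma 7** *Whp $\mu\le Qn^{\delta/10}$, and all but $n^{1-\delta/4}$ nodes belong to the rows of at most $Qn^{-\delta/2}$ faulty nodes.*

**Proof** By Lemma 4(c), wop every slow node satisfies $\tau(x)>u-(1-\delta)T$. This gives $\tau(x)\ge k-\sqrt L-1$, an inequality that is trivial when $k=1$. By Lemma 5, it has probability at most $n^{o(1)}e^{-ck}$. Each row counted in $\mu$ belongs to a slow node and has size at most $n^{o(1)}d^t$. Markov's inequality gives the bound on $\mu$.

To count returning nodes, explore forward from $x$. Each explored node points to $x$ with conditional probability at most $(c+2)/n$. At most $(u+1)L^6$ nodes of $B_u(x)$ lie in layers before $\tau(x)$, so a return from these has probability at most $n^{-1+o(1)}$.

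Any other return requires two events. First, $\tau(x)\ge k-\sqrt L-1$, which is known on reaching layer $\tau(x)$. Second, one of the next $L^2N$ explored nodes points to $x$, which has conditional probability at most $n^{-\delta+o(1)}$. Using (6),

$$\Pr(x\text{ is returning})\le n^{-\delta+o(1)}e^{-ck}.$$

So whp at most $n^{1-0.9\delta}e^{-ck}$ nodes are returning. By Lemma 6, there are $O(n^{1-0.8\delta}e^{-ck})$ faulty nodes of the first two kinds.

For the third kind, fix $x,y$ and expose the out-edges of $B_u(y)$. This determines $Z(y)$. Suppose that $y$ is slow, $|Z(y)|\le n^{\delta/10}$, and $x\notin B_u(y)$. The out-edges of $x$ are then unexposed. Its ring edge and one of its chords both end in $Z(y)$ with probability at most $2c|Z(y)|^2/n^2$. Summing over $x,y$ shows that whp at most $n^\delta$ nodes are of the third kind. By (6), the previous bound absorbs them.

The rows of faulty nodes therefore have total size at most $n^{1-0.8\delta+o(1)}Q$. Dividing by $Qn^{-\delta/2}$ gives the claim. ■

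**Lemma 8** *A non-faulty landmark $x$ satisfies $H_x=B_u(x)$ and $H_x\cup H_{x'}=B_{u+1}(x)$. Conversely, a non-faulty node $x$ is a landmark if it has exactly one child, both have self-loops, and $|B_{u+1}(x)|\le N$.*

**Proof** A slow node that belongs to its own row either has a self-loop or is returning. A non-faulty landmark $x$ therefore has a self-loop, and $H_x=B_u(x)$. Since $x$ is not returning, each child $z$ satisfies

$$B_{u-1}(z)\subseteq H_x\setminus\{x\}\subseteq H_{x'}\subseteq B_u(x').$$

Thus all children of $x$ lie in $Z(x')$. As $x$ is not faulty of the second kind, $x'$ is not returning. But $x'$ is slow and $x'\in H_{x'}$, so it has a self-loop. Hence $x\notin H_{x'}=B_u(x')$.

As $x$ is not faulty of the third kind, it has a single child $z$. If $x'\ne z$, then $x'\in B_{u-1}(z)$ has a parent in $B_{u-1}(z)\subseteq B_u(x')$, which would make it returning. So $x'=z$, and $H_x\cup H_{x'}=B_{u+1}(x)$.

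For the converse, let $z$ be the child. Both rows have size at most $N$, and $z\in H_x\setminus\{x\}\subseteq H_z$. If $x\in H_z$, then $z$ is returning, and $z\in Z(z)$ makes $x$ faulty. So $H_x\setminus H_z=\{x\}$. ■

For $i\in\{0,1\}$, say that $(a,b)$ is *$i$-separated* if, for some $j\le2r$, the set

$$X_j=\{w:\operatorname{dist}(w,a)=j,\ \operatorname{dist}(w,b)>j+i\}$$

has at least $L^6$ nodes. The next lemma carries this local difference between $a$ and $b$ out to distance $u$.

**Lemma 9** *Wop, for every $i$-separated pair $(a,b)$, at least $Qn^{-\delta/40}$ nodes $x$ have all of the following properties: $x$ has exactly one child; both have self-loops; $|B_{u+1}(x)|\le N$; $a\in B_u(x)$; and $b\notin B_{u+i}(x)$.*

**Proof** Fix $a,b,i$ and let $W_j=B^-_{j-1}(a)\cup B^-_{j+i}(b)$, so that $X_j=B_j^-(a)\setminus W_j$. Exposing the in-edges of $W_j$ determines $X_j$ and $W_{j+1}\supseteq X_j$, and leaves the in-edges of $X_j$ unexposed. Every parent of $X_j$ outside $W_{j+1}$ belongs to $X_{j+1}$.

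By (6) and Lemma 4(b), we may assume $|W_{t+1}|\le N$. If $|X_j|\ge L^6$ for some $j\le2r$, repeated use of the reversal of Lemma 4(a) gives $|X_t|\ge d^{t-2r}$ wop.

With the in-edges of $W_t$ exposed, mark the nodes of $W_{t+1}$ as seen. Process $\lceil d^{t-2r}\rceil$ nodes $w\in X_t$ in turn. Follow the ring backward from $w$ for $k$ steps, marking new nodes as seen and giving up on meeting a seen node. At most $2N$ nodes are ever seen, so each attempt completes with conditional probability $1-o(1)$.

The $k$ new nodes have no chords into $W_t$, since they lie outside $W_{t+1}$. Their other chords are unexposed. Let $x$ be the last node found. Call the attempt successful if none of the $k$ nodes emits a chord, and both $x$ and its ring successor have self-loops. Each attempt succeeds with conditional probability at least

$$(1-o(1))\sigma^2\pi^k\ge\sigma^2e^{-ck}/2.$$

Since $d^{2r}\le n^{\delta/50}$ and $Q\ge n^\delta$, wop there are at least $Qn^{-\delta/40}$ successes. They give distinct nodes $x$.

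For each success, $B_{u+1}(x)$ consists of the $k$ new nodes and $B_{t+1}(w)$. Its size is at most $k+L^7d^{t+1}\le N$. Also $\operatorname{dist}(x,a)\le k+t=u$. Finally, $b\in W_{t+1}$ is not among the new nodes, so $\operatorname{dist}(x,b)=k+\operatorname{dist}(w,b)>u+i$. A union bound over $a,b,i$ completes the proof. ■

**Theorem 3** *Fix $\varepsilon\in(0,1/5]$ and let $1\le u\le(1-\varepsilon)(T+D)$. Algorithm 1 runs in $O(n^3)$ time. Whp its output differs in only $o(n)$ edges from $\mathcal G^1$ with the self-loops removed.*

**Proof** Squaring a graph with at most $n^{4/3}$ edges takes $O(n^{7/3})$ time. The other stages take $O(n)$ time per pair of nodes. This gives the running time.

*Reduction to (5).* Squaring $H$ doubles the rate. By Lemma 4(b), rates up to $T/4$ give fewer than $n^{4/3}$ directed edges. By Lemmas 4 and 5, most rows have at least $n^{2/5-o(1)}$ nodes at rate $\lceil2T/5\rceil$, and row sizes never decrease with the rate. So whp the first stage ends at a rate above $T/4$ that is either $u$ itself or of the form $2^ju<4T/5$. There are at most three such values, and all satisfy (5). It therefore suffices to analyze the remaining stages at a fixed rate satisfying (5).

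*Most nodes are regular.* Call $v$ *exceptional* if $\tau(v)>r$, if $\tau^-(v)>r$, or if $v$ is among the nodes excluded by Lemma 7 or its reversal. Whp there are at most $n^{1-\Omega(1)}$ exceptional nodes.

Put $r_0=\lceil\sqrt L\rceil$. In the following conditions, neighborhoods ignore edge directions and self-loops, and two opposite edges count as a cycle. Call $a$ *regular* if:

- its neighborhood of radius $5r$ induces a tree;
- its neighborhood of radius $2r_0$ contains no exceptional node;
- either $a$ or one of its first $r_0-1$ ring predecessors has at least two parents.

If the first condition fails, there is an undirected path from $a$ followed by an edge returning to that path, with $\ell\le10r+1$ edges in all. By (2), this has probability at most

$$\sum_{\ell\le10r+1}n^{\ell-1}\ell\,2^\ell\cdot2(d/n)^\ell\le n^{-1/2}.$$

The second condition fails for at most $n^{1-\Omega(1)}(2L)^{2r_0}=n^{1-\Omega(1)}$ nodes. The third fails with probability $e^{-\Omega(\sqrt L)}$. Hence whp only $o(n/L)$ nodes are irregular.

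For regular $a$, all paths used below in checking separation lie inside its tree neighborhood. There, a directed path is the only path between its endpoints. In particular, let $a\to b$ be an edge. Every $w$ in backward layer $\tau^-(a)$ of $a$ has $\operatorname{dist}(w,b)=\operatorname{dist}(w,a)+1$. So $(a,b)$ is $0$-separated. Likewise, $(b,a)$ is $0$-separated in the reversed graph.

*What the scores measure.* Every regular node has a child, so by Lemma 9 it lies in at least $Qn^{-\delta/40}$ rows of size at most $N$. Thus $\mu\ge Qn^{-\delta/40}/2$. With Lemma 7, this gives

$$Qn^{-\delta/3}\le\theta\le Qn^{-\delta/8}.$$

Let $a$ be non-exceptional, $b\ne a$, and $i\in\{0,1\}$. Lemmas 7–9 and (6) yield two rules.

**(A)** If $(a,b)$ is $i$-separated, then $s_i(a,b)\ge Qn^{-\delta/40}-Qn^{-\delta/2}\ge\theta$.

**(B)** If at most $r_0$ nodes $x$ satisfy $a\in B_u(x)$ and $b\notin B_{u+i}(x)$, then $s_i(a,b)\le r_0+Qn^{-\delta/2}<\theta$.

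The same rules hold in the reversed graph, with its own threshold. Now fix a regular node $a$.

*Every true edge out of $a$ is kept.* Let $a\to b$ be an edge. Then $a\in B_u(x)$ implies $b\in B_{u+1}(x)$, so (B) gives $s_1(a,b)<\theta$. The pair is $0$-separated, so (A) gives $s_0(a,b)\ge\theta$. Since $b$ is non-exceptional, the same argument applies to $(b,a)$ in the reversed graph.

*Every kept edge out of $a$ is true.* Suppose that $a\to b$ is kept. Follow parents backward along $a=a_0,a_1,\dots,a_j=p$ until reaching the first node $p$ with two parents $p_1,p_2$. By regularity, $j<r_0$.

For $\nu=1,2$, backward layer $\tau^-(p_\nu)$ of $p_\nu$ has at least $L^6$ nodes. They all lie at the same distance, at most $2r$, from $a$. By (A), the pair $(a,b)$ is not $1$-separated. So each of these two layers contains a node $w_\nu$ with

$$\operatorname{dist}(w_\nu,b)\le\operatorname{dist}(w_\nu,a)+1.$$

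Deleting $p$ from the tree separates $w_1$ from $w_2$. Hence at least one of their paths to $b$ passes through $p$, and $\operatorname{dist}(p,b)\le j+1$. In particular, $b$ is in the radius-$2r_0$ neighborhood of $a$, and so is non-exceptional.

We may therefore apply the reversal of (A) to layer $\tau(b)$ of $b$. It contains a node $y$ with

$$\operatorname{dist}(a,y)\le\operatorname{dist}(b,y)+1.\tag{9}$$

Within the tree, $a$ and $b$ have the common ancestor $p$ and the common descendant $y$. The tree path between them thus contains neither $\to\cdot\leftarrow$ nor $\leftarrow\cdot\to$, and so it is directed.

If it runs from $b$ to $a$, then $b=a_h$ for some $1\le h\le j$. Every path to $a$ from outside $\{a_0,\dots,a_{h-1}\}$ then passes through $b$. By (B), $s_0(a,b)<\theta$, contradicting that $(a,b)$ passes. So the path runs from $a$ to $b$. Then $\operatorname{dist}(a,y)=\operatorname{dist}(a,b)+\operatorname{dist}(b,y)$, and (9) gives $\operatorname{dist}(a,b)=1$.

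Each regular node is thus assigned exactly its true children. It has fewer than $L$ of them, so the final step retains them. Each of the $o(n/L)$ irregular nodes contributes at most $L$ false and $L$ missing edges. The total number of errors is $o(n)$. ■
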